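\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\HT}{\hat{t}_{y\pi}}
\begin{document}

\title{A note on the variance of the Horvitz-Thompson estimator\\
under Hanurav-Vijayan sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Chauvet (2021) showed that the Horvitz-Thompson estimator can be
inconsistent under Hanurav-Vijayan sampling, and that it is consistent when
the largest inclusion probabilities are close enough. We give a short proof
of both statements, under weaker assumptions. They follow from one two-sided
variance bound, valid in every finite population and proved without
second-order inclusion probabilities. We also obtain a necessary and
sufficient condition for consistency, and we recover Chauvet's results on
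Sunter's procedure and on the conditional Horvitz-Thompson estimator.
\end{abstract}

\section{Introduction}

The procedure of \citet{han67} and \citet{vij68} draws a sample of fixed size
$n$ with prescribed inclusion probabilities. It is widely used through the
\texttt{SURVEYSELECT} procedure of \texttt{SAS}. A first phase draws an
integer $n'\le n$ and selects the $n-n'$ largest units, and a second phase
completes the sample. The main result of \citet[Propositions 2 and 3]{cha21}
is that the first phase can make the Horvitz-Thompson (HT) estimator
inconsistent, and that this does not happen if the $n$ largest inclusion
probabilities are very close together.

To our knowledge, the original proof is the only one available. For
consistency, it bounds the second-phase variance through Vijayan's theorem on
second-order inclusion probabilities. It then divides the first-phase
variance into the cases $n'<n$ and $n'=n$, divides the latter again, and
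estimates the order of each term. For inconsistency, it writes the
conditional bias given $n'=n$ as two sums, which are estimated separately
with the help of upper and lower bounds on the inclusion probabilities.

We keep Chauvet's starting point, which is to condition on $n'$ and to use
the event $n'=n$ for the lower bound. The estimates that follow are replaced
by two identities, (\ref{id1}) and (\ref{id2}). The first gives inconsistency
with no assumption on the order of magnitude of the inclusion probabilities.
The second controls the whole first-phase variance at once. A short induction
deals with the second phase, so that we need no result from \citet{cha21} or
\citet{vij68}.

Section \ref{sec:not} fixes the notation, and Section \ref{sec:proc}
describes the procedure. The main result is in Section \ref{sec:ht}, along
with an exact criterion for consistency. Section \ref{sec:cht} treats the
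conditional estimator, Section \ref{sec:ex} gives two examples, and Section
\ref{sec:conc} concludes. The proofs are completed in the appendices.

\section{Notation} \label{sec:not}

The units of $U=\{1,\ldots,N\}$ have inclusion probabilities
$0<\pi_1\le\cdots\le\pi_N<1$, whose sum $n$ is an integer. The total
$t_y=\sum_{k\in U}y_k$ is to be estimated from a sample $S$. We put $m=N-n$,
and divide $U$ into a low part $L=\{1,\ldots,m\}$ and a high part
$H=\{m+1,\ldots,N\}$. Let
\begin{equation*}
a=\pi_{m+1},\qquad w_k=\min(\pi_k,a),\qquad
A=\sum_{k\in L}\pi_k=\sum_{k\in H}(1-\pi_k).
\end{equation*}
With $\pi_{N+1}=1$, the gaps $g_i=\pi_{m+i+1}-\pi_{m+i}$, $i=1,\ldots,n$,
satisfy
\begin{equation} \label{gaps}
\sum_{i<l}g_i=\pi_{m+l}-a,\qquad \sum_{i\ge l}g_i=1-\pi_{m+l}
\qquad (l=1,\ldots,n).
\end{equation}

For asymptotic statements, $N\to\infty$ and we refer to the assumptions of
\citet{cha21}:
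\begin{itemize}
\item[VA1:] $N^{-1}\sum_{k\in U}y_k^2\le C_1$ for a constant $C_1$.
\item[SD1:] $n/N\to f\in(0,1)$, and
$\lambda_1n/N\le\pi_k\le\Lambda_1n/N$ for all $k\in U$, with constants
$0<\lambda_1\le\Lambda_1$.
\item[SD2:] $g_i\le h$ for all $i<n$, where $h=h(n,N)\to0$.
\end{itemize}
We may take $0<h\le1$. Since the mean of the $\pi_k$ is $n/N$, we have
$\lambda_1\le1\le\Lambda_1$.

\section{Hanurav-Vijayan procedure} \label{sec:proc}

Algorithm \ref{algo} gives the procedure as formulated by \citet{cha21}, who
writes $\pi_k(0)$ for our $q_k$. Its second phase has two forms: the original
draw by draw rule, and the sequential rule of \citet{sun77,sun86}.

\begin{algorithm}[ht]
\caption{Hanurav-Vijayan procedure} \label{algo}
Phase 1. For $i=1,\ldots,n$, let
\[
\delta_i=g_i\,\frac{A+ai}{A},\qquad \rho_i=\frac{i}{A+ai}.
\]
Draw $n'$ with $\Pr(n'=i)=\delta_i$. Put $N'=m+n'$, $\rho=\rho_{n'}$ and
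\[
q_k=\rho\,w_k \ \text{ if } k\le N',\qquad q_k=1 \ \text{ if } k>N'.
\]
Place the units $k>N'$ in $S$.

\medskip
Phase 2. For $k\le N'$, let $R_k=q_k+\cdots+q_{N'}$ and $p_k=q_k/R_k$. Add
$n'$ units to $S$ by one of the following rules, where $r$ is the number of
units still to be selected.
\begin{itemize}
\item Draw by draw rule. Put $i_0=0$. For $j=1,\ldots,n'$, so that
$r=n'-j+1$, draw $i_j$ among the units $k$ with $i_{j-1}<k\le m+j$, with
probabilities proportional to
\[
b_k=q_k\prod_{i_{j-1}<l<k}\left\{1-(r-1)\frac{q_l}{R_{l+1}}\right\}.
\]
\item Sequential rule. For $k=1,\ldots,N'$ in turn, select $k$ with
probability $rp_k$.
\end{itemize}
\end{algorithm}

By the choice of $\rho$, we have $R_1=n'$ and $\sum_{k\in U}q_k=n$. For
$1\le r\le n'$, the last $r$ terms of the non-decreasing sequence
$q_1,\ldots,q_{N'}$ are all equal to $a\rho$. Hence
\begin{equation} \label{valid}
0<rp_k<1 \ \text{ if } k<N'-r+1,\qquad rp_k=1 \ \text{ if } k=N'-r+1.
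\end{equation}
Selection thus becomes certain as soon as all remaining units are needed, so
the sequential rule is well defined and selects exactly $n'$ units.

\begin{prop}[Chauvet, 2021] \label{p:equiv}
The distribution of $S$ is the same under both rules.
\end{prop}

We use only the following properties of the design.

\begin{Lemma}[Vijayan, 1968] \label{lem}
The $\delta_i$ sum to $1$, $E(\rho)=1$, and $E(q_k)=\pi_k$ for all $k\in U$.
For any numbers $z_k$, which may depend on $n'$,
\begin{equation} \label{moments}
E\Big(\sum_{k\in S}z_k\,\Big|\,n'\Big)=\sum_{k\in U}q_kz_k,\qquad
V\Big(\sum_{k\in S}z_k\,\Big|\,n'\Big)\le\sum_{k\le N'}q_kz_k^2.
\end{equation}
\end{Lemma}

Direct proofs of both statements are given in Appendices \ref{app:equiv} and
\ref{app:lem}.

\section{Horvitz-Thompson estimator} \label{sec:ht}

By Lemma \ref{lem}, the HT estimator $\HT=\sum_{k\in S}y_k/\pi_k$ is
unbiased, and its conditional bias is
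\begin{equation} \label{bias}
\xi=E(\HT\mid n')-t_y=\sum_{k\in U}y_k\,\frac{q_k-\pi_k}{\pi_k}.
\end{equation}
We describe the $n$ largest inclusion probabilities by
\begin{equation*}
D_1=\frac1n\sum_{k\in H}(\pi_k-a)\qquad\text{and}\qquad
G=\sum_{k\in H}(\pi_k-a)(1-\pi_k).
\end{equation*}
By (\ref{gaps}), $D_1=n^{-1}\sum_{i<n}(n-i)g_i$, which is Chauvet's indicator
$D_1(\pi)$.

Our two identities come from the fact that the $q_k$ sum to $n$. If $n'=n$,
the vector $q$ is proportional to $w$, whose sum is $n(1-D_1)$. Therefore
$q=w/(1-D_1)$. With $d_k=1-w_k/\pi_k$, this reads
\begin{equation} \label{id1}
\frac{q_k-\pi_k}{\pi_k}=\frac{D_1-d_k}{1-D_1}\qquad\text{when } n'=n.
\end{equation}

Next, whatever the value of $n'$, a unit $k\in H$ has either $q_k=1$ or
$q_k=a\rho$. Since $\sum_{k\in H}(1-q_k)=\sum_{k\in L}q_k=A\rho$, we obtain
\begin{equation*}
\sum_{k\in H}(q_k-a)(1-q_k)=(a\rho-a)\sum_{k\in H}(1-q_k)=aA\,\rho(\rho-1).
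\end{equation*}
The left side has expectation $G-\sum_{k\in H}V(q_k)$, and the right side has
expectation $aA\,V(\rho)$. Hence
\begin{equation} \label{id2}
aA\,V(\rho)+\sum_{k\in H}V(q_k)=G.
\end{equation}
Averaging a product such as $(q_k-a)(1-q_k)$ is the device behind the
variance inequality of \citet{bha00}. Here $q_k$ may fall below $a$, but the
fixed sample size gives the sum of these products exactly.

Inserting the two identities in (\ref{bias}) leads to the following bounds,
where $x_+=\max(x,0)$.

\begin{prop} \label{p:bounds}
For every population and every variable $y$,
\begin{equation} \label{bounds}
(1-\pi_N)\Big(D_1\Big|\sum_{k\in L}y_k\Big|-\sum_{k\in H}|y_k|\Big)_+^2
\ \le\ V(\HT)\ \le\ \Big(1+\frac Ga\Big)\sum_{k\in U}\frac{y_k^2}{\pi_k}.
\end{equation}
\end{prop}

The main result follows by substituting the assumptions in (\ref{bounds}).
Both steps are carried out in Appendix \ref{app:main}.

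\begin{prop} \label{p:main}
(i) Suppose that $n/N\to f\in(0,1)$ and that, for constants $\lambda_2>0$,
$c_2>0$ and $C_2$,
\[
D_1\ge\lambda_2\frac nN,\qquad
\Big|\sum_{k\in L}y_k\Big|\ge c_2(N-n),\qquad
\sum_{k\in H}|y_k|\le C_2\,n.
\]
If $\gamma=\lambda_2(1-f)c_2-C_2>0$, then with $C=\gamma^2/4$ and for all
large $N$,
\begin{equation} \label{incons}
V(N^{-1}\HT)\ge(1-\pi_N)\,C\,N^{-2}n^2.
\end{equation}
(ii) Under (VA1) and (SD1), $V(N^{-1}\HT)=O\{(1+G)/n\}$. This is $o(1)$ if
$D_1\to0$, and in particular if (SD2) holds with $h=o(N^{-1})$.
\end{prop}

Part (ii) contains Proposition 3 of \citet{cha21}. Part (i) contains his
Proposition 2, which assumes all of (SD1) and the condition
\begin{equation} \label{orig}
\lambda_2(1-f)c_2>\frac{\Lambda_1}{\lambda_1}
\Big(1+\frac1{\lambda_1}\Big)C_2.
\end{equation}
The factor in front of $C_2$ is at least $2$, and we have replaced it by
$1$.\footnote{The original proof also needs $N$ large, since it replaces
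$n/N$ by $f$. Under (SD1) and (\ref{orig}), the bound (\ref{incons}) extends
to every $N$ with a smaller $C>0$, because the variance is never zero.
Indeed, given $n'=n$, every set of $n$ units has positive probability by
(\ref{valid}). A zero variance would make $y_k/\pi_k$ constant, hence $|y_k|$
non-decreasing and $c_2\le C_2$. But $D_1\le\pi_N$ gives
$\lambda_2\le\Lambda_1$, so (\ref{orig}) forces $c_2>C_2$.}

We have $(1-\pi_N)D_1\le G/n\le D_1$, so the two indicators are of the same
order when $\pi_N$ is bounded away from $1$. In general, it is $G$ that
decides consistency. This complement is proved in Appendix \ref{app:iff}.

\begin{prop} \label{p:iff}
If $y_k=\pi_k$ on $L$ and $y_k=0$ on $H$, then $V(\HT)\ge2G^2$. Consequently,
under (SD1), we have $V(N^{-1}\HT)\to0$ for every variable satisfying (VA1)
if and only if $G=o(n)$.
\end{prop}

For this particular variable, $N^{-1}\HT$ lies in $[0,1]$. When $G/n$ does
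not tend to $0$, consistency therefore fails in probability as well as in
mean square.

\section{Conditional Horvitz-Thompson estimator} \label{sec:cht}

To remove the conditional bias, \citet{cha21} proposed the estimator
$\HT(0)=\sum_{k\in S}y_k/q_k$. By (\ref{moments}), its expectation given $n'$
is $t_y$.

\begin{prop} \label{p:cht}
Under (VA1), (SD1) and (SD2),
\begin{equation*}
V\{N^{-1}\HT(0)\}\le\frac{C_1}{\lambda_1}
\left\{\frac2n+h\Big(2+\ln\frac1h\Big)\right\}=o(1).
\end{equation*}
If $h=O\{1/(n\ln n)\}$, this variance is $O(n^{-1})$.
\end{prop}

This contains Proposition 4 of \citet{cha21}, where consistency requires
$h=o(1/\ln n)$. Our proof, in Appendix \ref{app:cht}, follows his computation
of $E(1/n')$. The gain comes from also using $\sum_ig_i\le1$.

\section{Examples} \label{sec:ex}

Identity (\ref{id2}) can be checked by hand for $\pi=(0.5,0.7,0.8)$. Here
$n=2$, $A=0.5$, $a=0.7$ and $G=0.02$. The factor $\rho$ equals $5/6$ or
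$20/19$ with probabilities $6/25$ and $19/25$, so $V(\rho)=1/114$ and
\[
aA\,V(\rho)+V(q_2)+V(q_3)=\frac{0.35+0.49+1.44}{114}=0.02.
\]

The second example separates $G$ from $D_1$. Let $N$ be a multiple of $4$.
Give probability $1-1/N$ to the last $N/4$ units and $(N+1)/(3N)$ to the
others. Then $n=N/2$, (SD1) holds and $D_1\to1/3$, while $G\le1/4$. By
Proposition \ref{p:main}(ii), the HT estimator is $\sqrt n$-consistent for
every variable satisfying (VA1). Thus the factor $1-\pi_N$ cannot be removed
from (\ref{incons}), and (SD2) is not necessary for consistency.

\section{Conclusion} \label{sec:conc}

After the first phase, each of the $n$ largest units has an inclusion
probability equal either to $1$ or to a common value. Together with the fixed
sample size, this is enough to decide when the HT estimator is consistent.
Under (SD1), the condition $G=o(n)$ says that all but a vanishing fraction of
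these units must have an inclusion probability close to $\pi_{N-n+1}$ or
close to $1$. This is a severe restriction, which supports Chauvet's advice
to prefer other sampling methods.

\appendix

\section{Proof of Proposition \ref{p:equiv}} \label{app:equiv}

Suppose that the sequential rule has just selected $i_{j-1}$, and let
$r=n'-j+1$. By (\ref{valid}), the next selected unit $k$ ranges over
$i_{j-1}<k\le N'-r+1=m+j$, with probabilities
$P_k=rp_k\prod_{i_{j-1}<l<k}(1-rp_l)>0$. Since $R_k=q_k+R_{k+1}$,
\[
\frac{P_{k+1}}{P_k}=\frac{q_{k+1}}{q_k}\cdot\frac{R_k-rq_k}{R_{k+1}}
=\frac{b_{k+1}}{b_k}\qquad(i_{j-1}<k<m+j).
\]
The $P_k$ are therefore proportional to the $b_k$, as in the draw by draw
rule. \qed

\section{Proof of Lemma \ref{lem}} \label{app:lem}

Summing the second equation of (\ref{gaps}) over $l$ gives $\sum_iig_i=A$.
Hence $\sum_i\delta_i=(1-a)+a=1$ and $E(\rho)=\sum_iig_i/A=1$, so that
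$E(q_k)=\pi_k$ on $L$. On $H$,
\[
E(1-q_{m+l})=\sum_{i\ge l}\delta_i(1-a\rho_i)=\sum_{i\ge l}g_i=1-\pi_{m+l}.
\]

For (\ref{moments}), we compare the sequential rule step by step with
sampling with replacement, as \citet{cha17} did for pivotal sampling. Fix
$n'$. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $z_l$ when one
unit $l\in\{k,\ldots,N'\}$ is drawn with probabilities $q_l/R_k$. For $k<N'$
and $e_k=z_k-\mu_{k+1}$,
\[
\mu_k=\mu_{k+1}+p_ke_k,\qquad
\sigma_k^2=(1-p_k)\sigma_{k+1}^2+p_k(1-p_k)e_k^2.
\]
We claim that if the rule reaches $k$ with $r$ units left to select, the sum
of $z$ over these units has mean $r\mu_k$ and variance at most $r\sigma_k^2$.
This is clear for $k=N'$. Assume it for $k+1$, and let $I_k$ indicate the
selection of $k$. Given $I_k$, the sum has mean $r\mu_{k+1}+I_ke_k$ and
variance at most $(r-I_k)\sigma_{k+1}^2$. Its mean is therefore $r\mu_k$, and
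its variance is at most
\[
r(1-p_k)\sigma_{k+1}^2+rp_k(1-rp_k)e_k^2\le r\sigma_k^2,
\]
because $r^2\ge r$. This proves the claim. Taking $k=1$ and $r=n'=R_1$, and
adding the constant $\sum_{k>N'}z_k$, gives (\ref{moments}). \qed

\section{Proof of Propositions \ref{p:bounds} and \ref{p:main}}
\label{app:main}

\subsection*{Lower bound and inconsistency}

In (\ref{id1}), we have $d_k=0$ on $L$. Both $D_1$ and $d_k$ lie in $[0,1)$,
so $|D_1-d_k|\le1$ on $H$. When $n'=n$, it follows that
\[
|\xi|\ge\Big|\sum_{k\in U}(D_1-d_k)y_k\Big|
\ge D_1\Big|\sum_{k\in L}y_k\Big|-\sum_{k\in H}|y_k|.
\]
This event has probability $\delta_n\ge g_n=1-\pi_N$, and
$V(\HT)\ge E(\xi^2)$, which proves the lower bound in (\ref{bounds}). Under
the assumptions of Proposition \ref{p:main}(i), the right side above is at
least $n\{\lambda_2(1-n/N)c_2-C_2\}\ge n\gamma/2$ for large $N$. This gives
(\ref{incons}).

\subsection*{Upper bound and consistency}

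By Lemma \ref{lem}, $E\{V(\HT\mid n')\}\le\sum_{k\in U}y_k^2/\pi_k$. Since
$q_k=\rho\pi_k$ on $L$ and $\pi_k\ge a$ on $H$, identity (\ref{id2}) gives
$\sum_{k\in U}V(q_k)/\pi_k\le G/a$. By the Cauchy-Schwarz inequality in
(\ref{bias}),
\[
E(\xi^2)\le\sum_{k\in U}\frac{y_k^2}{\pi_k}\ \sum_{k\in U}\frac{V(q_k)}{\pi_k}
\le\frac Ga\sum_{k\in U}\frac{y_k^2}{\pi_k}.
\]
Adding the two components of the variance proves the upper bound in
(\ref{bounds}). Under (VA1) and (SD1), $a$ is bounded away from $0$ and
$N^{-2}\sum_{k\in U}y_k^2/\pi_k\le C_1/(\lambda_1n)$. Since $G/n\le D_1$, and
$D_1\le nh$ under (SD2), Proposition \ref{p:main}(ii) follows. \qed

\section{Proof of Proposition \ref{p:iff}} \label{app:iff}

For this variable, $E(\HT\mid n')=A\rho$. From the definitions of $\delta_i$
and $\rho_i$ and from (\ref{gaps}),
\[
A\sum_{i<j}\delta_i\delta_j(\rho_j-\rho_i)=\sum_{i<j}g_ig_j(j-i)
=\sum_{l=1}^n\Big(\sum_{i<l}g_i\Big)\Big(\sum_{j\ge l}g_j\Big)=G.
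\]
If $\tilde\rho$ is an independent copy of $\rho$, this says that
$E|A\rho-A\tilde\rho|=2G$. Therefore
\[
V(\HT)\ge V(A\rho)=\tfrac12E\{(A\rho-A\tilde\rho)^2\}\ge2G^2.
\]
The variable satisfies (VA1), so $G=o(n)$ is necessary. It is sufficient by
Proposition \ref{p:main}(ii). \qed

\section{Proof of Proposition \ref{p:cht}} \label{app:cht}

Take $z_k=y_k/q_k$ in (\ref{moments}). Since $q_k\ge\rho\lambda_1n/N$ for
$k\le N'$, we get $V\{N^{-1}\HT(0)\}\le C_1E(1/\rho)/(\lambda_1n)$. Also,
$1/\rho=a+A/n'$, so
\[
E(1/\rho)=a+a(1-a)+A\sum_{i=1}^n\frac{g_i}{i}\le1+n\sum_{i=1}^n\frac{g_i}{i}.
\]
In the last sum, the term $i=n$ is at most $1/n$. Among the others, those
with $i\le1/h$ contribute at most $h\{1+\ln(1/h)\}$ by (SD2), and those with
$i>1/h$ contribute at most $h\sum_ig_i\le h$. This proves the bound. The
final assertion follows because $h\{2+\ln(1/h)\}$ is increasing on $(0,1]$,
and is $O(n^{-1})$ when $h$ is a constant multiple of $1/(n\ln n)$. \qed

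\begin{thebibliography}{9}

\bibitem[Bhatia and Davis(2000)]{bha00}
Bhatia, R. and Davis, C. (2000).
\newblock A better bound on the variance.
\newblock {\em The American Mathematical Monthly}, 107(4):353--357.

\bibitem[Chauvet(2021)]{cha21}
Chauvet, G. (2021).
\newblock A cautionary note on the Hanurav-Vijayan sampling algorithm.
\newblock arXiv:2103.05915.

\bibitem[Chauvet and Ruiz-Gazen(2016)]{cha17}
Chauvet, G. and Ruiz-Gazen, A. (2016).
\newblock A comparison of pivotal sampling and unequal probability sampling
with replacement.
\newblock arXiv:1609.02688.

\bibitem[Hanurav(1967)]{han67}
Hanurav, T. (1967).
\newblock Optimum utilization of auxiliary information: $\pi$ps sampling of
two units from a stratum.
\newblock {\em Journal of the Royal Statistical Society, Series B},
29(2):374--391.

\bibitem[Sunter(1977)]{sun77}
Sunter, A. (1977).
\newblock List sequential sampling with equal or unequal probabilities
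without replacement.
\newblock {\em Journal of the Royal Statistical Society, Series C},
26(3):261--268.

\bibitem[Sunter(1986)]{sun86}
Sunter, A. (1986).
\newblock Solutions to the problem of unequal probability sampling without
replacement.
\newblock {\em International Statistical Review}, 54(1):33--50.

\bibitem[Vijayan(1968)]{vij68}
Vijayan, K. (1968).
\newblock An exact $\pi$ps sampling scheme: generalization of a method of
Hanurav.
\newblock {\em Journal of the Royal Statistical Society, Series B},
30(3):556--566.

\end{thebibliography}

\end{document}
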